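\documentclass[journal,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\ZZ}{\mathbb{Z}}
\DeclareMathOperator{\ord}{ord}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{Phase Retrieval from Downsampled Short-Time Fourier Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study recovery of a 1D signal from the magnitude of its short-time Fourier transform (STFT) when a single window of length $W$ is moved in steps of $L$ samples. We show that almost every window determines every nonvanishing input as soon as $W>29L$, with no coprimality conditions. This is optimal up to the constant, since any window without interior zeros fails when $W<2L$. We then extend the guarantee to all sparse inputs whose runs of zeros have length at most $W-CL$, for an absolute constant $C$. Runs of length $W-L$ can already destroy uniqueness.
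\end{abstract}

\section{Introduction}

Recovering a signal from the magnitude of its short-time Fourier transform (STFT) is a basic task in speech processing and in ptychography \cite{NQL83,R08}. A window of length $W$ is moved along a signal of length $N$ in steps of $L$ samples, and a Fourier magnitude is recorded at each position. Since every position costs an exposure, one would like $L$ to be large.

Eldar, Sidorenko, Mixon, Barel and Cohen \cite{E15} proved that for $L=1$ and $N\geq 2W-1$ these measurements determine every nonvanishing signal, provided that $N$ and $W-1$ are coprime and the discrete Fourier transform of the squared window modulus has no zeros. They pointed out that their argument covers neither $L>1$ nor sparse signals. The case $L=1$ has since been studied in depth \cite{BF16,BE15,B22,B26}. In particular, for suitable windows Bartusel \cite{B22} characterizes the recoverable signals by their supports.

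For $L>1$ the guarantees are of a weaker kind. Nawab, Quatieri and Lim \cite{NQL83} allow $L\leq W/2$ and runs of about $W-2L$ zeros, but need $L$ samples to be known in advance. Jaganathan, Eldar and Hassibi \cite{JEH16} allow any $L<W$ and runs of fewer than $\min\{L,W-L\}$ zeros, but exclude a null set of signals. The near-optimal measurement counts in \cite{BCE21} also concern generic signals. The condition of Li et al.\ \cite{L16} requires at least $L$ different windows, and two windows are used in the recent continuous-time work \cite{C26}. Some restriction is unavoidable: Grohs and Liehr \cite{GL21} showed that no single window determines all of $L^2(\mathbb{R})$ from equally spaced positions.

Here we show that almost every window determines \emph{every} nonvanishing signal when $W>29L$. The same window determines every signal with at most $W-CL$ consecutive zeros, where $C$ is an absolute constant. Both statements are optimal apart from the constant multiplying $L$. To our knowledge, no such guarantee for a generic short window was available for any $L>1$. As in \cite{BCE06}, the proof counts dimensions. The usual count does not apply, because the window has far fewer parameters than the signal. We instead differentiate a hypothetical ambiguity with respect to the window, and show that $O(L)$ linear conditions on the resulting signal perturbation force a suitably supported window perturbation to vanish.

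\section{Phase Retrieval from Downsampled STFT Measurements}

\subsection{The STFT}

Let the signal $x[n]$ and the window $g[n]$ be $N$-periodic. As in \cite{E15}, the STFT is
\begin{equation}
X_g(m,k)=\sum_{n=0}^{N-1}x[n]g[mL-n]e^{-j2\pi kn/N},
\end{equation}
for $0\leq m<\lceil N/L\rceil$ and $0\leq k<N$. If $L$ divides $N$, we let $m$ range over $\ZZ$, which only repeats measurements. All intervals below consist of integers.

After a shift, $g$ is supported on $(-W,0]$ modulo $N$. Put $a_i=g[-i]$ and $b_i=\overline{a_i}$ for $0\leq i<W$, and call $I_m=[mL,mL+W)$ the $m$th section. Then $X_g(m,k)$ is the value at $z=e^{-j2\pi k/N}$ of
\begin{equation}
\label{eq:poly}
\sum_{n\in I_m}a_{n-mL}x[n]z^n.
\end{equation}
We assume throughout that $N\geq 2W-1$. The squared modulus of \eqref{eq:poly} on $|z|=1$ is a trigonometric polynomial of degree less than $W$, so any $2W-1$ of the frequencies determine it.

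We call $g$ \emph{generic} if the $2W$ numbers $a_i,b_i$ are algebraically independent over $\QQ$. Almost every window is generic, since there are only countably many rational polynomials. By the Lindemann--Weierstrass theorem, an explicit example is $a_i=\exp((1+j)/\sqrt{\rho_i})$ with distinct primes $\rho_i$. We say that $x$ is \emph{determined} if every $x'\in\CC^N$ with the same STFT magnitude equals $x$ up to a global phase. No assumption is made on $x'$.

\subsection{Signals with Equal Measurements}
\label{sec:pairs}

Suppose that $x$ and $x'$ have the same STFT magnitude but are not equal up to a global phase. Assume that all $a_i\neq0$ and that $x$ has at most $Z\leq W-2L$ consecutive zeros. Define vectors in $\CC^2$ by
\[
p_n=(x[n],x'[n]),\qquad q_n=(\overline{x'[n]},\overline{x[n]}),
\]
and let $\Omega\subseteq\ZZ$ be their common support. Let $\ell_m$ and $r_m$ be the first and last points of $\Omega\cap I_m$; both are nondecreasing in $m$. Put $\sigma_m=\ell_m+r_m$, and let $\pi_m$ be the number of points of $\Omega$ that leave or enter when we pass from $I_m$ to $I_{m+1}$.

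Writing $\wedge$ for the determinant of two vectors, we have
\begin{equation}
\label{eq:wedge}
p_n\wedge q_{n'}=x[n]\overline{x[n']}-x'[n]\overline{x'[n']}.
\end{equation}
Equality of the measurements therefore gives the identities
\begin{equation}
\label{eq:PQ}
P_m\wedge Q_m=0
\end{equation}
between the Laurent polynomials
\[
P_m=\sum_{n\in I_m}a_{n-mL}p_nz^n,\quad
Q_m=\sum_{n\in I_m}b_{n-mL}q_nz^{r_m-n}.
\]
We write $\ord$ for the lowest exponent present, with $\ord 0=\infty$. A line always means a one-dimensional subspace of $\CC^2$. Coordinates \emph{adapted} to a line are obtained by a linear change of determinant one that makes it the first axis, and components are denoted by superscripts.

The propagation step in our first lemma is a form of the extrapolation argument in \cite{NQL83}.

\begin{lemma}
\label{lem:lines}
For each $m$, the vectors $p_{\ell_m}$ and $q_{r_m}$ span the same line $E_m$. There is an integer $d_m\geq1$ such that $\ell_m+d_m$ is the first $n\in I_m$ with $p_n\notin E_m$, and $r_m-d_m$ is the last $n\in I_m$ with $q_n\notin E_m$. If $E_m=E_{m+1}$ and $\pi_m>0$, then $\min\{d_m,d_{m+1}\}<L$.
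\end{lemma}

\begin{proof}
The lowest coefficient in \eqref{eq:PQ} gives the first claim. In coordinates adapted to $E_m$ we have $P_m^1Q_m^2=P_m^2Q_m^1$, with $\ord P_m^1=\ell_m$ and $\ord Q_m^1=0$. Thus $d_m=\ord Q_m^2$ has the stated property unless $P_m^2=Q_m^2=0$, in which case we call the section flat.

Suppose that $I_m$ is flat. Since $\ell_{m+1}\leq(m+1)L+Z\leq mL+W-L$, we have $E_{m+1}=E_m$. If $I_{m+1}$ were not flat, then $\ell_{m+1}+d_{m+1}$ and $r_{m+1}-d_{m+1}$ would both be at least $mL+W$. This is impossible, because their sum is $\ell_{m+1}+r_{m+1}<2(mL+W)$. By symmetry $I_{m-1}$ is flat as well. Hence all $p_n$ and $q_n$ lie on one line, and \eqref{eq:wedge} shows that $x'$ equals $x$ up to a global phase. So no section is flat.

Finally, let $E_m=E_{m+1}$ and $d_m,d_{m+1}\geq L$. Then $\ell_m+d_m\in I_{m+1}$ and $r_{m+1}-d_{m+1}\in I_m$, so that
\[
\ell_m+d_m=\ell_{m+1}+d_{m+1},\quad r_m-d_m=r_{m+1}-d_{m+1}.
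\]
Adding gives $\sigma_m=\sigma_{m+1}$. By monotonicity $\ell_m=\ell_{m+1}$ and $r_m=r_{m+1}$, whence $\pi_m=0$.
\end{proof}

We next perturb $a,p,q$. For $\alpha\in\CC^W$ and $\CC^2$-valued sequences $u,v$ supported in $\Omega$, define
\begin{align*}
A_m&=\Big(\sum_{n\in I_m}\alpha_{n-mL}p_nz^n\Big)\wedge Q_m,\\
B_m&=\Big(\sum_{n\in I_m}a_{n-mL}u_nz^n\Big)\wedge Q_m,\\
C_m&=P_m\wedge\Big(\sum_{n\in I_m}b_{n-mL}v_nz^{r_m-n}\Big).
\end{align*}
The linearization of \eqref{eq:PQ} is
\begin{equation}
\label{eq:lin}
A_m+B_m+C_m=0\quad\text{for all }m.
\end{equation}
It implies that none of the three terms has smaller order than both of the others.

\begin{lemma}
\label{lem:deform}
\textup{(i)} If $g$ is generic, then for every $\alpha\in\CC^W$ there are $u,v$ supported in $\Omega$, depending linearly on $\alpha$, that satisfy \eqref{eq:lin}.

\textup{(ii)} Let $\pi_m>0$ and $T\subseteq\Omega\cap I_m\cap I_{m+1}$. There exist $c\in\{m,m+1\}$, a set $S\subseteq T$ with $|S|\geq|T|/2$, and $\omega\in\{0,d_c\}$ with $\omega<L$, such that the following holds. If $\alpha\neq0$ is supported in $S-cL$ and its first nonzero entry has index $s-cL$, then
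\begin{equation}
\label{eq:ordA}
\ord A_c=s+\omega,\qquad \ord A_k\geq s+(k-c)L
\end{equation}
for all $k$. If $E_m\neq E_{m+1}$, then $\omega=0$.
\end{lemma}

\begin{proof}
(i) In characteristic zero, a derivation of a field extends to any finitely generated extension \cite[Ch.~VIII]{Lang}. Extend $\partial/\partial a_i$ from $\QQ(a,b)$ to a derivation $\partial_i$ of the field obtained by adjoining the components of all $p_n,q_n$. Now apply $\partial=\sum_i\alpha_i\partial_i$ to the coefficients of \eqref{eq:PQ}, and set $u_n=\partial p_n$ and $v_n=\partial q_n$.

(ii) The lower bound is immediate. If $p_n\notin E_c$ for all $n\in S$, then $\ord A_c=s$. If $p_n\in E_c$ for all $n\in S$, then $\ord A_c=s+d_c$. When $E_m\neq E_{m+1}$, each nonzero $p_n$ avoids one of the two lines, so we can take $S=\{n\in T:p_n\notin E_c\}$ for a suitable $c$. Otherwise, choose $c$ with $d_c<L$ by Lemma~\ref{lem:lines}, and let $S$ be the larger of this set and its complement in $T$.
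\end{proof}

The last lemma shows that two adjacent sections detect a signal perturbation soon after it begins.

\begin{lemma}
\label{lem:pair}
Let the $a_i$ be algebraically independent over $\QQ$ and let $\pi_m>0$. There are at most $|\Omega\cap(I_m\setminus I_{m+1})|+1$ homogeneous linear conditions on $u$, and at most $|\Omega\cap(I_{m+1}\setminus I_m)|+1$ on $v$, whose solutions we call $m$-admissible, with the following properties.
\begin{itemize}
\item[(i)] Let $u$ be $m$-admissible and let $n\geq mL$ be minimal with $u_n\neq0$. Let $h=n+L-1$; if $E_m=E_{m+1}$, we may instead take any $h$ with $u_h\notin E_m$. If $h\in I_m$, then $\ord B_k\leq h$ for some $k\in\{m,m+1\}$.
\item[(ii)] Let $v$ be $m$-admissible and let $n<(m+1)L+W$ be maximal with $v_n\neq0$. Let $h=n-L+1$; if $E_m=E_{m+1}$, we may instead take any $h$ with $v_h\notin E_m$. If $h\in I_{m+1}$, then $\ord C_k\leq\sigma_k-h$ for some $k\in\{m,m+1\}$.
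\end{itemize}
\end{lemma}

\begin{proof}
We prove (i). Part (ii) follows by reversing time and exchanging the roles of $(a,p)$ and $(b,q)$.

Fix a line $F\neq E_m$. We require that $u_i\in F$ for $i\in\Omega\cap(I_m\setminus I_{m+1})$ and for at most one further index $n^*$, specified below. If $u_n\notin E_m$, then $\ord B_m=n\leq h$. Otherwise admissibility gives $n\in I_{m+1}$ and $n\neq n^*$. If now $u_n\notin E_{m+1}$, then $\ord B_{m+1}=n$. We are left with the case $u_n\in E_m=E_{m+1}$.

Let $\nu>n$ be the first index with $u_\nu\notin E_m$ (or $\infty$), and put $e=\min\{\nu,n+d_m,n+d_{m+1}\}$. Then $e\leq h$, either by Lemma~\ref{lem:lines} or because $\nu\leq h$. In particular $e\in I_m\cap I_{m+1}$. In adapted coordinates,
\[
B_k=U_k^1Q_k^2-U_k^2Q_k^1,\qquad U_k=\sum_{i\in I_k}a_{i-kL}u_iz^i.
\]
The first product has order $n+d_k$. The second has order $\nu$ if $\nu\in I_k$, and vanishes otherwise.

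Suppose that $B_m$ and $B_{m+1}$ both have order greater than $e$. One of the four products has order $e$ and must be cancelled, which forces all four to have order $e$. Thus $d_m=d_{m+1}=:d$ and
\[
\lambda_k\,a_{n-kL}u_n^1=a_{n+d-kL}u_{n+d}^2,\qquad k=m,m+1,
\]
where $\lambda_k\neq0$ is the ratio of the lowest coefficients of $Q_k^2$ and $Q_k^1$. Dividing, and writing $i=n-mL$, we obtain
\begin{equation}
\label{eq:ratio}
\frac{\lambda_m}{\lambda_{m+1}}=\frac{a_{i+d}\,a_{i-L}}{a_i\,a_{i+d-L}}.
\end{equation}
The right-hand side is a Laurent monomial whose highest index is $i+d$. By algebraic independence, it takes distinct values for distinct $i$. Hence \eqref{eq:ratio}, which does not involve $u$, has at most one solution $n$. Choosing this solution as $n^*$ gives a contradiction.
\end{proof}

\subsection{Phase Retrieval}

We can now treat nonvanishing inputs with a step proportional to the window length.

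\begin{theorem}
\label{thm:main}
Let $N\geq2W-1$. The STFT magnitude determines every $x[n]$ with nonvanishing entries if either
\begin{itemize}
\item[(i)] $W>29L$ and $g$ is generic, or
\item[(ii)] $W>59L$, and the $a_i$ are algebraically independent over $\QQ$ and are all real or all of modulus one.
\end{itemize}
\end{theorem}

\begin{proof}
Assume (i), and suppose that $x$ is not determined. Section~\ref{sec:pairs} applies with $\Omega=\ZZ$ and $\sigma_k=2kL+W-1$. We use only the sections $I_0,\ldots,I_9$.

If $E_2,\ldots,E_7$ are not all equal, choose $m\in[2,6]$ with $E_m\neq E_{m+1}$; otherwise take $m=4$. Apply Lemma~\ref{lem:deform}(ii) to $T=[(m+1)L,(m+29)L]$, and shift all indices so that $c=0$. Then $S\subseteq[0,29L]$ and $|S|\geq14L+1$. Moreover, if $\omega>0$ then $E_{-2}=\cdots=E_2$.

Take the triples $(\alpha,u,v)$ of Lemma~\ref{lem:deform}(i) with $\alpha$ supported in $S$, together with $(0,p,0)$ and $(0,0,q)$. They span a space of solutions of \eqref{eq:lin} of dimension at least $14L+3$. We require that
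\begin{equation}
\label{eq:seed}
u_n=v_{W-1-n}=0,\qquad -2L\leq n<L,
\end{equation}
that $u$ be $1$-admissible, and that $v$ be $(-2)$-admissible. These are at most $12L+2(L+1)=14L+2$ linear conditions, so some nonzero triple satisfies them. It has $\alpha\neq0$, since otherwise $u$ and $v$ are multiples of $p$ and $q$ and vanish by \eqref{eq:seed}. Let $s$ be the first index with $\alpha_s\neq0$.

Let $n$ and $\nu$ be the first indices $\geq-2L$ with $u_n\neq0$ and $u_\nu\notin E_0$, respectively, allowing the value $\infty$. Put $t=\min\{n,\nu-\omega\}$, and define $t'$ in the same way from the sequence $i\mapsto v_{W-1-i}$. For $|k|\leq2$,
\begin{equation}
\label{eq:three}
\begin{gathered}
\ord A_k\geq s+kL,\qquad \ord B_k\geq t,\\
\ord C_k\geq t'+2kL.
\end{gathered}
\end{equation}
In coordinates adapted to $E_0$ we also see that $\ord B_0\geq\min\{n+d_0,\nu\}\geq t+\omega$, and likewise $\ord C_0\geq t'+\omega$. Since $\ord A_0=s+\omega$, equation \eqref{eq:lin} gives $\min\{t,t'\}\leq s$.

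Suppose that $t\leq t'$. Apply Lemma~\ref{lem:pair}(i) to $I_1,I_2$, with $h=n+L-1$ if $t=n$ and with $h=\nu$ otherwise. The second choice is allowed because $t<n$ implies $\omega>0$, so that $E_0=E_1=E_2$. In both cases $L\leq h\leq t+L-1\leq s+L-1$, and so $h\in I_1$. Hence
\[
\ord B_k\leq t+L-1\quad\text{for some }k\in\{1,2\}.
\]
By \eqref{eq:three}, this is smaller than both $\ord A_k$ and $\ord C_k$, contradicting \eqref{eq:lin}.

If $t'<t$, the same use of Lemma~\ref{lem:pair}(ii) on $I_{-2},I_{-1}$ gives
\[
\ord C_k\leq t'+2kL+L-1\quad\text{for some }k\in\{-2,-1\}.
\]
This is smaller than both $s+kL$ and $t$, again a contradiction.

Under (ii), use the derivations $\partial/\partial a_i$ of $\QQ(a)$ in Lemma~\ref{lem:deform}(i). Now $b_i=a_i$ or $b_i=1/a_i$, so $\partial b_i$ is a multiple of $\alpha_i$. The $k$th equation in \eqref{eq:lin} acquires the extra term
\[
P_k\wedge\sum_{i\in S}(\partial b_i)\,q_{kL+i}\,z^{W-1-i}.
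\]
Its order is at least $kL+W-1-29L\geq kL+30L>kL+s+\omega$. Absorbing it into $A_k$ therefore preserves \eqref{eq:ordA}, and the rest of the proof is unchanged.
\end{proof}

For $W\geq30$ we may take $L=\lfloor(W-1)/29\rfloor$ and $2W-1$ frequencies per section. Then $O(N)$ magnitudes suffice, however long the window is. Part (ii) covers almost every real window and almost every pure phase window.

The next theorem shows which hypotheses cannot be removed. Its second part is a discrete version of the construction in \cite{GL21}. Its third part is an instance of the support obstruction in \cite{E15,L16}.

\begin{theorem}
\label{thm:neg}
Let $L,W\geq2$, let $L$ divide $N\geq2W-1$, and let all $a_i\neq0$. Each of the following classes contains a signal that is not determined:
\begin{itemize}
\item[(i)] the nonvanishing signals, if $W<2L$ or if $a_i=\overline{a_{W-1-i}}$ for all $i$;
\item[(ii)] the signals whose support is one interval of length $W$;
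\item[(iii)] the signals with at most $W-L$ consecutive zeros, if $W>L$.
\end{itemize}
\end{theorem}

\begin{proof}
Conjugating and reversing a sequence preserves its Fourier magnitude. If $W<2L$, the one or two middle points of $I_0$ lie in no other section. Put $x[n]=(1+j)/a_n$ and $x'[n]=(1-j)/a_n$ at these points, $x[n]=x'[n]=1/a_n$ on the rest of $I_0$, and $x[n]=x'[n]=1$ on the rest of the period. The two windowed signals are conjugate reversals of each other on $I_0$, and agree on the other sections.

Next let $w_n=2j$ if $L$ divides $n$ and $w_n=1$ otherwise, and let $w'_n=\overline{w_{W-1-n}}$. The vectors $(w_0,w_1)$ and $(w_0',w_1')$ do not differ by a phase factor. For a conjugate symmetric window, $x=w$ and $x'=w'$ give conjugate reversals on every section. This proves (i).

For (ii), put $x[n]=\overline{a_{W-1-n}}\,w_n$ and $x'[n]=\overline{a_{W-1-n}}\,w'_n$ on $[0,W)$, and let both vanish on $[W,N)$. A section meets at most one periodic copy of $[0,W)$. If $I_m$ meets $[0,W)$, then conjugation together with $n\mapsto mL+W-1-n$ exchanges the two windowed signals.

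For (iii), let $k=\lfloor W/L\rfloor$. Let $x$ vanish on $[0,W-L)$ and $[kL,kL+W-L)$ and equal $1$ on the rest of $[0,N)$. No section meets both of the remaining intervals, so we may change the sign on one of them.
\end{proof}

Thus, once $L\geq2$, rectangular and other symmetric windows fail on some nonvanishing input. Moreover, a connected support no longer ensures recovery, even for a generic window.

\subsection{Sparse Phase Retrieval}

Despite these examples, long runs of zeros can be tolerated. The second condition below matches Theorem~\ref{thm:neg}(iii) up to the constant multiplying $L$, which we have not tried to optimize.

\begin{theorem}
\label{thm:sparse}
Let $g$ be generic and let $L$ divide $N\geq2W-1$. The STFT magnitude determines every $x[n]$ with at most $Z$ consecutive zeros (counted cyclically) if either
\begin{itemize}
\item[(i)] $W\geq20Z+121L$, or
\item[(ii)] $W\geq Z+10^6L$.
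\end{itemize}
\end{theorem}

\begin{proof}
Suppose that $x$ is not determined, and use the notation of Section~\ref{sec:pairs}.

\emph{Step 1: $\pi_m>0$ for all $m$.} We combine elimination, used as in \cite{CEHV15}, with the dilation argument behind phase retrieval on two circles (see \cite{CP24}). Suppose that $\pi_m=0$. For $0\leq i,k<W-L$ put
\[
H_{ik}=a_ib_k\,(p_{(m+1)L+i}\wedge q_{(m+1)L+k}),
\]
and let $\gamma_i=a_{i+L}/a_i$ and $\eta_k=b_{k+L}/b_k$. The matrix $H$ has rank at most two and is nonzero by Lemma~\ref{lem:lines}. By \eqref{eq:PQ},
\begin{equation}
\label{eq:two}
\sum_{i,k}H_{ik}z^{i-k}=\sum_{i,k}\gamma_i\eta_kH_{ik}z^{i-k}=0.
\end{equation}
Consider all $(\gamma,\eta)$ for which \eqref{eq:two} has a nonzero solution of rank at most two. The conditions on $H$ are homogeneous, so by the main theorem of elimination theory \cite[Ch.~IX]{Lang} these pairs form the zero set of some rational polynomials. Our pair has algebraically independent coordinates, so those polynomials vanish identically.

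There is therefore a solution $H\neq0$ for $\gamma_i=2^i$ and $\eta_k=1$. Write $\sum H_{ik}z^i\zeta^k=f(z)\wedge\tilde f(\zeta)$ with nonzero polynomial vectors $f,\tilde f$. By \eqref{eq:two}, both $f(z)$ and $f(2z)$ are parallel to $\tilde f(1/z)$. The direction of $f$ is then a rational function invariant under $z\mapsto2z$, and so is constant. Since $\tilde f$ has the same direction, $H=0$, a contradiction.

It follows that a point of $\Omega$ leaves or enters at each of the $k$ steps from $I_m$ to $I_{m+k}$. If points leave at $k_1$ of these steps, then $\ell_{m+k}-\ell_m\geq(k_1-1)L$. The same holds for entering points and $r_{m+k}-r_m$. With $\tau_m=\sigma_m-mL$, we conclude that for $k\geq0$,
\begin{equation}
\label{eq:mono}
\sigma_{m+k}\geq\sigma_m+(k-2)L,\qquad\tau_{m+k}\geq\tau_m-2L.
\end{equation}

\emph{Step 2: a counting inequality.} Let $m'\leq m-3$ and let $J$ be an interval. Put $\Delta=\tau_m-\tau_{m'}$, $\Pi=\sum_{k=m'-1}^{m+4}\pi_k$, and
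\[
Y=\Omega\cap\{\sigma_m-s+i:\ s\in J,\ -L<i<4L-\Delta\}.
\]
We claim that
\begin{equation}
\label{eq:count}
|\Omega\cap J\cap I_m|\leq4|Y|+5\Pi.
\end{equation}
Take $c$ and $S$ from Lemma~\ref{lem:deform}(ii) with $T=\Omega\cap J\cap I_m\cap I_{m+1}$. The left-hand side of \eqref{eq:count} is at most $2|S|+\pi_m$, and $\Pi\geq\pi_m+8$. It thus suffices to prove $|S|\leq2|Y|+2\Pi+2$.

If this fails, then Lemma~\ref{lem:deform}(i) yields a solution of \eqref{eq:lin}, with $\alpha\neq0$ supported in $S-cL$, such that
\begin{itemize}
\item $u$ vanishes on $[(m'-1)L,(m+4)L)$ and is $(m+4)$-admissible;
\item $v$ vanishes on $[m'L+W,(m+5)L+W)$ and on $Y$, and is $(m'-1)$-admissible.
\end{itemize}
Indeed, $u$ and $v$ are supported in $\Omega$, so these are at most $2|Y|+2\Pi+2$ conditions. Let $s\in S$ be as in \eqref{eq:ordA}. Let $n\geq(m'-1)L$ be minimal with $u_n\neq0$, and $n'<(m+5)L+W$ maximal with $v_{n'}\neq0$, allowing $n=\infty$ and $n'=-\infty$. For $m'-1\leq k\leq m+5$,
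\[
\ord B_k\geq n,\qquad\ord C_k\geq\sigma_k-n'.
\]
Taking $k=c$ in \eqref{eq:lin} gives $\min\{n,\sigma_c-n'\}\leq s+L-1$.

Suppose that $n\leq\sigma_c-n'$. Then $n+L-1\in I_{m+4}$, and Lemma~\ref{lem:pair}(i) gives $\ord B_k\leq n+L-1$ for some $k\in\{m+4,m+5\}$. Since $k\geq c+3$, both $\ord A_k$ and $\ord C_k$ are at least $n+L$ by \eqref{eq:ordA} and \eqref{eq:mono}. This contradicts \eqref{eq:lin}.

Hence $\sigma_c-n'<n$ and $n'+s>\sigma_c-L\geq\sigma_m-L$. As $s\leq r_c$, we have $n'>\ell_c-L$, so $n'-L+1\in I_{m'}$. Lemma~\ref{lem:pair}(ii) and \eqref{eq:mono} give, for some $k\in\{m'-1,m'\}$,
\[
\ord C_k\leq\sigma_k-n'+L-1<\sigma_c-n'<\ord B_k.
\]
Therefore $\ord A_k=\ord C_k$. By \eqref{eq:ordA} and \eqref{eq:mono},
\[
n'+s<\tau_k+(c+1)L\leq\sigma_m+4L-\Delta.
\]
Thus $n'\in Y$, although $v_{n'}\neq0$. This proves \eqref{eq:count}.

We use two special cases. If $m'\leq m-3$ and $\tau_m-\tau_{m'}\geq5L$, then $Y$ is empty and
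\begin{equation}
\label{eq:jump}
|\Omega\cap I_m|\leq5\sum_{k=m'-1}^{m+4}\pi_k.
\end{equation}
If $m'=m-3$, then $\Delta\geq-2L$, so that for every $m$ and $J$,
\begin{equation}
\label{eq:mirror}
|\Omega\cap J\cap I_m|\leq4|\Omega\cap J_m^*|+5\sum_{|k-m|\leq4}\pi_k,
\end{equation}
where $J_m^*=\sigma_m-J+(-L,6L)$ is an enlarged mirror image of $J$.

\emph{Step 3: condition (i).} Since $|\tau_m-(mL+W-1)|\leq Z$, inequality \eqref{eq:jump} holds for every $m$ with $m-m'=5+\lceil2Z/L\rceil$. Sum it over one period of $m$. Each point of $\Omega$ lies in at least $\lfloor W/L\rfloor$ sections, enters once and leaves once. Hence
\[
\lfloor W/L\rfloor\leq10\,(11+\lceil2Z/L\rceil)<120+20Z/L,
\]
which contradicts (i).

\emph{Step 4: $\Omega$ is thin.} Assume (ii) and put $D=W-Z$. Let $\kappa$ be the largest number of points of $\Omega$ among $L$ consecutive integers, so that $\pi_k\leq2\kappa$. We claim that any $D$ consecutive integers contain at most $500\kappa$ points of $\Omega$.

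It suffices to consider $(n-D,n]$ with $n\in\Omega$. Let $I_m$ be the first section containing $n$, and put $\mu=m-14$. Then $(n-D,n]\subseteq[(m-1)L,mL+W)$ and
\[
\tau_m\geq r_m\geq(m-1)L+W,\qquad\tau_\mu<\ell_\mu+W.
\]
If $\ell_\mu\leq(m-6)L$, then \eqref{eq:jump} with $m'=\mu$ gives $|\Omega\cap I_m|\leq200\kappa$. Our interval then contains at most $201\kappa$ points.

Otherwise $\ell_\mu>(\mu+8)L$. Let $m_0\leq\mu$ be minimal with $\ell_{m_0}=\ell_\mu$. Then $\ell_{m_0-3}\leq\ell_{m_0-1}<m_0L\leq\mu L$, so $\tau_{m_0}-\tau_{m_0-3}>5L$. By \eqref{eq:jump}, $I_{m_0}$ contains at most $90\kappa$ points of $\Omega$. Also $[\ell_\mu,\ell_\mu+D)\subseteq I_{m_0}$, because $\ell_{m_0}\leq m_0L+Z$. Apply \eqref{eq:mirror} to $I_\mu$ and $J=(r_\mu-D,r_\mu]$, for which $\sigma_\mu-J=[\ell_\mu,\ell_\mu+D)$. We get
\[
|\Omega\cap J\cap I_\mu|\leq4(90+7)\kappa+90\kappa=478\kappa.
\]
Every point of $\Omega\cap(n-D,n]$ lies in $J\cap I_\mu$ or in $[\mu L+W,mL+W)$. The latter interval holds at most $14\kappa$ points, and the claim follows.

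\emph{Step 5: condition (ii).} Let $J$ consist of $L$ consecutive integers and contain $\kappa$ points of $\Omega$. At least $W/(2L)$ sections contain $J$, and we sum \eqref{eq:mirror} over all of them. Each $J_m^*$ has fewer than $8L$ elements, so by \eqref{eq:mono} an integer belongs to at most $10$ of these intervals. Each point of $\Omega$ is counted at most $18$ times in the sums of the $\pi_k$.

Since $J$ meets $[\ell_m,r_m]$, so does $\sigma_m-J$. All points counted on the right therefore lie within $7L$ of a section containing $J$, and hence in one interval of length $3W$. By Step~4, this interval holds at most $500\kappa\cdot4W/D$ points of $\Omega$. Consequently
\[
\frac{\kappa W}{2L}\leq(4\cdot10+5\cdot18)\,\frac{2000\,\kappa W}{D}.
\]
This gives $D\leq520000L$, which contradicts (ii).
\end{proof}

\section{Conclusion}

We showed that a single generic window determines all nonvanishing signals when it is moved by a fixed fraction of its length, and that runs of $W-O(L)$ zeros can be tolerated. Both bounds are sharp up to the constant multiplying $L$. The best constants remain open: for nonvanishing inputs, the critical ratio $W/L$ lies between $2$ and $29$. Our proofs establish uniqueness only. It would be useful to find an efficient and stable recovery method in this regime, and to replace genericity by a condition that can be checked numerically, as is possible for $L=1$.

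\end{document}
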